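# Monotone global convergence of the preconditioned multi-step Newton method: a characterization and the limits of preconditioner selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplying each equation of a nonlinear system by its own positive function keeps the roots and changes the Newton iteration. We determine the smooth systems on $\mathbb R^n$ for which such a preconditioner makes the undamped Newton method converge from every initial guess without ever increasing the preconditioned residual. They are exactly the systems whose components vanish regularly on hypersurfaces that one diffeomorphism carries to the coordinate hyperplanes. For these systems, every $m$ and every $c\in(1/e,1)$, some preconditioner makes an $m$-step derivative-free method, with small enough difference increments, globally convergent with order at least $m+1$ and residual factor $c^m$ per LU factorization. The threshold $1/e$ is sharp for $n\ge2$. For polynomial systems with $n\ge6$, the existence of a monotone preconditioner is undecidable, and no algorithm that always returns a computable preconditioner returns a monotone one whenever one exists.

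**Keywords** Systems of nonlinear equations · Nonlinear preconditioners · Multi-step iterative methods · Global convergence · Undecidability

**Mathematics Subject Classification** 65H10 · 65H20 · 58C15 · 03D35

## 1 Introduction

Let $F=[f_1,\dots,f_n]^T:\mathbb R^n\to\mathbb R^n$ be smooth, that is $C^\infty$, and let $x^*$ be a root of $F(x)=0$. A *preconditioner* is a smooth map $G=[g_1,\dots,g_n]^T$ on $\mathbb R^n$ with positive components. It defines the equivalent system

$$Q(x)=G(x)\odot F(x)=[\![G(x)]\!]\,F(x)=0, \tag{1}$$

where $\odot$ is the componentwise product and $[\![v]\!]$ is the diagonal matrix with diagonal $v$. The Newton step for (1) is

$$N(x)=x-Q'(x)^{-1}Q(x)=x-\big(F'(x)+[\![F(x)]\!]\,[\![G(x)]\!]^{-1}G'(x)\big)^{-1}F(x). \tag{2}$$

Iterations of this kind were studied in [1–3], and diagonal shifts for multilinear systems are considered in [4]. Ahmad [5] combined them with the frozen divided difference scheme of [6] and proved that $m$ steps with one LU factorization have local order $m+1$. His experiments show that the choice of preconditioner matters greatly, and he remarks that a rule for choosing it is hard to find.

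Nonlinear preconditioning, also in other forms [7, 8], aims above all to improve convergence far from the root. The classical global theory [9–12] works with a fixed system, and typically relies on convexity, on damping or on path following. We ask what can be achieved when $G$ is chosen in the best possible way.

All norms are Euclidean unless indicated. We call $G$ *monotone* if $Q'$ is invertible everywhere and

$$\|Q(N(x))\|\le\|Q(x)\|\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

Thus the full Newton step always passes the weakest residual test. Put $Z_i=\{x:f_i(x)=0\}$. We call $F$ *straightenable* if $\nabla f_i\ne0$ on $Z_i$ for each $i$, and one diffeomorphism of $\mathbb R^n$ carries every $Z_i$ onto the hyperplane $\{y_i=0\}$. Such a system may have singular Jacobians, and $\|F\|$ may have many local minima. We prove the following.

1. A smooth system with a root has a monotone preconditioner if and only if it is straightenable. In that case the multi-step derivative-free method can be made globally convergent, with any residual factor $c\in(1/e,1)$ per step (Theorem 3.1).
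2. For every $n\ge2$ there is a straightenable system for which no preconditioner gives the Newton step the factor $1/e$ (Theorem 4.1).
3. For polynomial systems with $n\ge6$, the existence of a monotone preconditioner is undecidable. When one exists, the range of values it needs has no computable bound. Hence there is no complete selection rule that always terminates (Theorem 4.2).

The necessity in the first result comes from a global inverse function theorem for maps satisfying (3), which appears to be new. Its proof lifts rays, as in Hadamard's theorem [13]. The sufficiency builds a residual-dependent step length, in the spirit of Bank and Rose [11], into the preconditioner. The third result uses Novikov's theorem on recognizing spheres [14]. The idea of deriving noncomputable geometric lower bounds from that theorem is due to Nabutovsky [15].

## 2 Proposed iterative method

Let $[u,x;F]$ be the coordinatewise divided difference, whose $j$th column is

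$$\frac{F(u_1,\dots,u_j,x_{j+1},\dots,x_n)-F(u_1,\dots,u_{j-1},x_j,\dots,x_n)}{u_j-x_j}.$$

The quotient is read as a partial derivative if $u_j=x_j$. On bounded sets, $[u,x;F]=F'(x)+O(\|u-x\|)$. We use the multi-step scheme of [5] with the full correction term from (2):

$$
\begin{aligned}
\text{Base method}&\longrightarrow
\begin{cases}
x_0=\text{initial guess}\\
\text{choose }u\text{ with }\|u-x_0\|\le b(x_0)\|F(x_0)\|\\
A=[u,x_0;F]+[\![F(x_0)]\!]\,[\![G(x_0)]\!]^{-1}G'(x_0)\\
A\phi_1=F(x_0),\quad x_1=x_0-\phi_1
\end{cases}\\
\text{Multi-step part}&\longrightarrow
\begin{cases}
\text{for }j=2,\dots,m\\
\quad A\phi_j=F(x_{j-1}),\quad x_j=x_{j-1}-\phi_j\\
\text{end}\\
x_0=x_m.
\end{cases}
\end{aligned}\tag{4}
$$

Here $b$ is a positive function. The choice $u=x_0+\beta F(x_0)$ with $|\beta|\le b(x_0)$ is allowed. If all increments $u_j-(x_0)_j$ are nonzero, then, once $G$ is given, the scheme uses no derivative of $F$. For $m=1$ and $u=x_0$ it is (2).

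Our preconditioner has two factors. The first is a preconditioner $\Gamma$ for which $\Phi=\Gamma\odot F$ is a diffeomorphism of $\mathbb R^n$. The second is scalar. Given a smooth function $\lambda:[0,\infty)\to(0,1]$ that equals $1$ near $0$, we set

$$\psi(r)=r\exp\int_0^r\Big(\frac1{\lambda(s)}-1\Big)\frac{ds}s,\qquad G=\frac{\psi(\|\Phi\|)}{\|\Phi\|}\,\Gamma. \tag{5}$$

Then $G$ is smooth, $\|Q\|=\psi(\|\Phi\|)\ge\|\Phi\|$, and $r\psi'(r)/\psi(r)=1/\lambda(r)$. We claim that the form (5) succeeds whenever any monotone preconditioner exists.

## 3 Convergence analysis

**Theorem 3.1** *Let $F:\mathbb R^n\to\mathbb R^n$ be smooth with $F(x^*)=0$. The following are equivalent.*

*(a) $F$ has a monotone preconditioner.*

*(b) For some preconditioner, $Q'$ is invertible everywhere and every solution of $\dot x=-Q'(x)^{-1}Q(x)$ exists for $t\ge0$ and tends to $x^*$.*

*(c) The root $x^*$ is simple, and there is a smooth function $V$, with compact sublevel sets and a nondegenerate minimum at $x^*$, such that at every $x\ne x^*$ the vectors $\nabla V(x)$ and $\nabla f_i(x)$, for the indices $i$ with $f_i(x)=0$, are linearly independent.*

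*(d) $F$ is straightenable.*

*(e) For every $m\ge1$ and $c\in(1/e,1)$ there are a preconditioner $G$ and a positive continuous function $b$ such that (4) is well defined for every $x_0\in\mathbb R^n$ and every admissible $u$, satisfies*

$$\|Q(x_j)\|\le c^{\,j}\,\|Q(x_0)\|,\qquad j=1,\dots,m, \tag{6}$$

*and converges to $x^*$ with order at least $m+1$.*

We first prove the inverse function theorem. The example $Q(x)=e^x$ shows that it needs the existence of a root.

**Lemma 3.2** *Let $Q:\mathbb R^n\to\mathbb R^n$ be smooth, with $Q(x^*)=0$ and $Q'$ invertible everywhere. If its Newton map satisfies (3), then $Q$ is a diffeomorphism of $\mathbb R^n$. Moreover, $M(r)=\max\{\|x-x^*\|:\|Q(x)\|\le r\}$ satisfies*

$$M(r_1)\le M(r_0)\,(r_1/r_0)^2,\qquad 0<r_0\le r_1. \tag{7}$$

*Proof* Let $B_R$, with $0<R\le\infty$, be the largest open ball about $0$ on which there is a smooth map $P$ with $Q\circ P=\mathrm{id}$ and $P(0)=x^*$. Such a map is unique on each ball, because $Q$ is a local diffeomorphism.

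For $r<R$ put $K_r=P(\overline{B_r})$. This set is compact and connected. It is also relatively open in $\{\|Q\|\le r\}$, being the intersection of that set with the open set $P(B_R)$. So $K_r$ is the component of $x^*$ in $\{\|Q\|\le r\}$. The set $N(K_r)$ is connected, contains $x^*$, and lies in $\{\|Q\|\le r\}$ by (3). Hence

$$N(K_r)\subset K_r. \tag{8}$$

For now, let $M(r)$ denote the maximum of $\|x-x^*\|$ on $K_r$. For a unit vector $\omega$ and $x=P(r\omega)$,

$$\frac{d}{dr}P(r\omega)=Q'(x)^{-1}\omega=\frac{x-N(x)}r .$$

By (8), this vector has norm at most $2M(r)/r$. Therefore $M(r_1)\le M(r_0)+\int_{r_0}^{r_1}2M(s)\,ds/s$, and Gronwall's inequality gives (7) for $r_1<R$.

Suppose $R<\infty$. Then $P(B_R)$ is bounded. By compactness there is $\delta>0$ such that, for each $y\in B_R$, the local inverse of $Q$ through $P(y)$ is defined on the ball of radius $\delta$ about $y$. Each of these inverses agrees with $P$ where both are defined. If two of the balls intersect, the intersection is convex and meets $B_R$, so the two inverses agree on it. Thus $P$ extends to $B_{R+\delta}$, a contradiction.

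Hence $R=\infty$. The open set $P(\mathbb R^n)$ equals the closed set $\{x:P(Q(x))=x\}$, so it is all of $\mathbb R^n$. Thus $P=Q^{-1}$ and $K_r=\{\|Q\|\le r\}$. □

*Proof of Theorem 3.1* Taking $m=1$ and $u=x_0$ shows that (e) implies (a).

**(a) implies (b).** By Lemma 3.2, the solution starting at $x$ is

$$\gamma_x(t)=Q^{-1}\big(e^{-t}Q(x)\big),\qquad \dot\gamma_x=N(\gamma_x)-\gamma_x, \tag{9}$$

and it tends to $x^*$. Note for later use that every $f_i$ keeps its sign, or stays zero, along $\gamma_x$.

**Each of (b) and (c) implies (d).** In both cases $\nabla f_i\neq0$ on $Z_i$. We first find a smooth vector field $w$ that is tangent to every $Z_i$, equals $Q'^{-1}Q$ near $x^*$, and is such that all trajectories of $-w$ tend to $x^*$. In case (b), the field $w=Q'^{-1}Q$ will do, because $w\cdot\nabla Q_i=Q_i$.

In case (c), take $Q=F$. Near $x^*$ we have $F'^{-1}F=x-x^*+O(\|x-x^*\|^2)$, so this field satisfies $w\cdot\nabla V>0$ on a punctured neighbourhood. Near any other point $p$, solve $w\cdot\nabla V=1$ and $w\cdot\nabla f_i=0$ for the indices with $f_i(p)=0$, on a neighbourhood that misses the other $Z_i$. A partition of unity joins these fields, and $V$ is a strict Lyapunov function for $-w$.

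Multiply $w$ by a positive function, equal to $1$ near $x^*$, that makes it bounded. Its flow $\sigma_t$ is then complete. Let $U$ be a small neighbourhood of $x^*$ that $Q$ maps diffeomorphically onto a ball $B$ about $0$. On $U$ we have $Q\circ\sigma_{-t}=e^{-t}Q$ for $t\ge0$. Hence

$$\Phi(x)=e^{t}\,Q(\sigma_{-t}(x))$$

does not depend on $t$ once $t$ is large. The sets $\sigma_t(U)$ increase to $\mathbb R^n$, and $\Phi$ maps $\sigma_t(U)$ diffeomorphically onto $e^tB$. So $\Phi$ is a diffeomorphism of $\mathbb R^n$. Since the flow preserves $Z_i$, we have $\Phi_i(x)=0$ exactly when $x\in Z_i$.

**(d) implies (c).** Let $\Phi$ be the straightening diffeomorphism. The functions $\Phi_i$ and $f_i$ vanish on the same hypersurface, with nonzero gradients there. So $\Gamma_i=\Phi_i/f_i$ extends to a smooth function without zeros. After changing the sign of $\Phi_i$ if necessary, $\Gamma$ is a preconditioner and $\Phi=\Gamma\odot F$. In particular $x^*$ is the only root, and it is simple. The function $V=\|\Phi\|^2$ satisfies (c), as one sees in the coordinates $y=\Phi(x)$.

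**(d) implies (e).** Keep this $\Gamma$ and use (5). Since $\log(1/c)<1$, we can fix $a\in(0,1)$ and $\theta>0$ with

$$\frac{a}{1+m\theta}\ge\log\frac1c. \tag{10}$$

Let $x_0\ne x^*$. Write $\Phi(x_0)=r\omega$ with $\|\omega\|=1$, and put $\Pi=I-\omega\omega^T$ and $\lambda=\lambda(r)$. For $u=x_0$, the matrix in (4) is $A_0=[\![G(x_0)]\!]^{-1}Q'(x_0)$. From (5),

$$Q'(x_0)=\frac{\psi(r)}r\big(\Pi+\lambda^{-1}\omega\omega^T\big)\Phi'(x_0),\qquad 
A_0^{-1}=\Phi'(x_0)^{-1}\big(\Pi+\lambda\omega\omega^T\big)[\![\Gamma(x_0)]\!]. \tag{11}$$

Fix an integer $R\ge1$ and assume

$$r\le R,\qquad \lambda r\le\varepsilon_R,\qquad \|u-x_0\|\le\lambda r,$$

where $\varepsilon_R>0$ is small. The number $\varepsilon_R$ and the constants in the $O$ terms below depend only on $F,\Gamma,m,a,R$. They do not depend on the function $\lambda$.

By (11), $A_0^{-1}=O(1)$ and $A_0^{-1}F(x_0)=O(\lambda r)$. Also $E=A-A_0=O(\lambda r)$. For small $\varepsilon_R$, the matrix $A$ is therefore invertible, with $A^{-1}=(I+A_0^{-1}E)^{-1}A_0^{-1}=O(1)$ and $A^{-1}F(x_0)=O(\lambda r)$. Since

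$$\phi_j=A^{-1}F(x_0)+A^{-1}\big(F(x_{j-1})-F(x_0)\big),$$

induction gives $\phi_j=O(\lambda r)$ and $x_j-x_0=O(\lambda r)$ for $j\le m$. Here $\varepsilon_R$ is taken small enough to keep all points within distance $1$ of the compact set $\{\|\Phi\|\le R\}$.

Put $y_j=\Phi(x_j)$. We have

$$y_j=y_{j-1}-\Phi'(x_0)\phi_j+O(\lambda^2r^2),\qquad \phi_j=A_0^{-1}\big(F(x_{j-1})-E\phi_j\big).$$

Moreover $E\phi_j=O(\lambda^2r^2)$. Since $F(x_{j-1})=O(r)$, also $\Gamma(x_0)\odot F(x_{j-1})=y_{j-1}+O(\lambda r^2)$. Substituting (11) gives

$$y_j=y_{j-1}-\big(\Pi+\lambda\omega\omega^T\big)\big(y_{j-1}+O(\lambda r^2)\big)+O(\lambda^2r^2).$$

The components along $\omega$ and orthogonal to $\omega$ thus satisfy

$$\omega^Ty_j=(1-\lambda)^jr+O(\lambda^2r^2),\qquad \Pi y_j=O(\lambda r^2).$$

The orthogonal error can be as large as the step, but it enters the norm only through its square. We obtain

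$$\|y_j\|^2/r^2\le e^{-2j\lambda}+C_R\lambda^2r\le e^{-2j\lambda}+C_R\varepsilon_R\lambda .$$

For $0<\lambda\le1$ and $1\le j\le m$ we have $e^{-2aj\lambda}-e^{-2j\lambda}\ge2(1-a)e^{-2m}\lambda$. After decreasing $\varepsilon_R$ once more,

$$\|\Phi(x_j)\|\le r\,e^{-aj\lambda(r)},\qquad j=1,\dots,m. \tag{12}$$

We now choose the function $\lambda$. We may assume that $\varepsilon_R$ is nonincreasing in $R$. Then $\lambda_0(r)=\min\{1,\varepsilon_{\lceil r\rceil}/r\}$ is positive, nonincreasing and equal to $1$ near $0$. Take a smooth $k\ge0$ with compact support in $(0,\infty)$, $\int k=1$ and $\int|k'|\le\theta$. Set

$$\lambda(r)=\int\lambda_0(re^t)\,k(t)\,dt,\qquad b(x)=\lambda(\|\Phi(x)\|)\min_i\Gamma_i(x).$$

Then $\lambda$ is smooth, equals $1$ near $0$, and satisfies $0<\lambda\le\lambda_0$ and $|r\lambda'(r)|\le\theta$. The assumptions leading to (12) now hold for every $x_0\neq x^*$ and every admissible $u$, with $R=\lceil r\rceil$.

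On the interval $J=[re^{-aj\lambda(r)},r]$ we have $\lambda(s)\le(1+m\theta)\lambda(r)$. Since $\psi$ is increasing, (12) and (10) give

$$\frac{\|Q(x_j)\|}{\|Q(x_0)\|}\le\exp\Big(-\int_J\frac{ds}{s\lambda(s)}\Big)\le\exp\Big(-\frac{aj}{1+m\theta}\Big)\le c^{\,j}.$$

This is (6). At $x_0=x^*$ we have $A=F'(x^*)$, and the iteration is stationary. Since $\|\Phi\|\le\|Q\|$, the iterates always converge to $x^*$.

Finally, put $e_j=x_j-x^*$. Near $x^*$ we have $A=F'(x^*)+O(\|e_0\|)$, and so, as in [5],

$$e_j=\big(I-A^{-1}F'(x^*)\big)e_{j-1}+O(\|e_{j-1}\|^2)=O(\|e_0\|\,\|e_{j-1}\|).$$

Thus $e_m=O(\|e_0\|^{m+1})$. □

The next criterion needs no knowledge of the root. It resembles the theorem of Gale and Nikaido [16], but each principal minor is tested only where the corresponding equations hold.

**Corollary 3.3** *Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and suppose that*

*(i) for some $R>0$, $x_if_i(x)>0$ on the set $E_i=\{x:|x_i|=\|x\|_\infty\ge R\}$, for each $i$;*

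*(ii) for every nonempty index set $I$, $\det(\partial f_i/\partial x_j)_{i,j\in I}>0$ on $\bigcap_{i\in I}Z_i$.*

*Then $F$ has exactly one root, and (a)–(e) hold.*

*Proof* By (ii), $\nabla f_i\neq0$ on $Z_i$. Put $H_k=\{x_k=0\}$. For each $k$ we construct a diffeomorphism $h_k$ that maps $H_k$ onto $Z_k$ and preserves $Z_i$ for $i<k$ and $H_j$ for $j>k$. Then $h_n\circ\dots\circ h_1$ maps every $H_k$ onto $Z_k$, which proves the assertion.

Given a point $p$, let $I=\{i<k:f_i(p)=0\}$. By (ii), the conditions

$$w_k=1,\qquad w_j=0\quad(j\notin I\cup\{k\}),\qquad w\cdot\nabla f_i=0\quad(i\in I)$$

define a smooth field near $p$. If $f_k(p)=0$, then $w\cdot\nabla f_k$ is a quotient of two principal minors and is positive near $p$. Shrink the neighbourhood so that it misses each $Z_i$ not containing $p$, and each $E_i$ with $i\in I$.

A partition of unity gives a global field $w$ with $w_k=1$ and $w_j=0$ for $j>k$. It is tangent to $Z_i$ for $i<k$, satisfies $w\cdot\nabla f_k>0$ on $Z_k$, and has $w_i=0$ on $E_i$ for $i\ne k$. By the last property, every trajectory satisfies

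$$\|x(t)\|_\infty\le\max\{R,\|x(0)\|_\infty,|x_k(t)|\}.$$

So the flow $\sigma_t$ is complete, and $x(t)\in E_k$ for large $|t|$. By (i), each trajectory crosses $Z_k$. It does so exactly once and transversally, at a time $\tau(x)$ that depends smoothly on the initial point $x$. The function $\tau(x)+x_k$ is constant on trajectories. Hence $h_k(x)=\sigma_{\tau(x)+x_k}(x)$ is the required diffeomorphism. □

## 4 Test problems

We examine three problems, all by exact arguments. The first shows what preconditioning gains, and the other two show its limits.

### Problem 1: a system on which Newton's method cycles

For $n\ge2$, with $x_{n+1}=x_1$, let

$$f_i(x)=x_i^3-2x_i+2+\tfrac14\sin(x_{i+1}-x_i),\qquad i=1,\dots,n.$$

Newton's method for $F$ alternates between $(0,\dots,0)$ and $(1,\dots,1)$, and $F'$ is singular at $\sqrt{2/3}\,(1,\dots,1)$. Condition (i) of Corollary 3.3 holds with $R=2$. On $Z_i$ we have $x_i^3-2x_i\le-7/4$, so $x_i<-3/2$. There the $i$th row of $F'$ has diagonal entry greater than $4$ and off-diagonal absolute sum at most $1/4$, which gives (ii). Hence a preconditioner makes (4) converge from every initial guess.

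### Problem 2: the constant $1/e$

For $n\ge2$ write $z=x_1+\mathrm ix_2$ and let

$$f_1+\mathrm if_2=e^{\mathrm i|z|^4}z,\qquad f_j=x_j\quad(j\ge3). \tag{13}$$

This map is a real-analytic diffeomorphism of $\mathbb R^n$, so it is straightenable. Its root is $0$.

**Theorem 4.1** *For the system (13) and every preconditioner for which $Q'$ is invertible everywhere, there is a point $x$ with $\|Q(N(x))\|>e^{-1}\|Q(x)\|$.*

*Proof* We may assume that (3) holds, so Lemma 3.2 applies. We first show that $\|Q\|$ must grow rapidly with $|z|$.

Let $\mu(r)$ be the maximum of $|z|$ on $K_r=\{\|Q\|\le r\}$. Suppose $\mu=\mu(r)>2\mu(1)$, and follow the trajectory (9) from a point of $K_r$ with $|z|=\mu$. It enters $K_1$ by time $\log r$, so it first reaches $|z|=\mu/2$ before then. By (8), its $z$ component has speed at most $2\mu$. Until that first time, $\arg z$ therefore changes at a rate of at most $4$. The signs of $f_1$ and $f_2$ are constant, so $\arg z+|z|^4$ changes by at most $\pi/2$. Hence $\frac{15}{16}\mu^4-\frac\pi2\le4\log r$. It follows that, for some constant $C$,

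$$|z|^4\le C+5\log\|Q(x)\|\qquad\text{whenever }\|Q(x)\|\ge1. \tag{14}$$

For $\Lambda\ge4$ put $h(t)=e^{\Lambda t^2}-1$ and $W(x)=h(|z|)/\|Q(x)\|$. Since $Q$ is a diffeomorphism, $\|Q(x)\|\ge\kappa\min\{1,\|x\|\}$ for some $\kappa>0$. So $W$ tends to $0$ at the origin. By (14) it also tends to $0$ at infinity, and it attains its maximum at some point $x$.

Where $|z|\le1$ we have $W\le e^\Lambda/\kappa$. At a fixed point with $|z|=2$, the value of $W$ grows like $e^{4\Lambda}$. We can thus take $\Lambda$ so large that $t=|z|>1$ at the maximum point.

At that point $\nabla\log h(|z|)=\nabla\log\|Q\|$. The derivative of $\log\|Q\|$ along $v=x-N(x)$ is $1$, because $Q'v=Q$. So the derivative of $|z|$ along $v$ is $h(t)/h'(t)<1/(2\Lambda t)$. By convexity of $|z|$, the $z$ component of $N(x)$ has modulus at least $t-1/(2\Lambda t)>0$. With $s=\Lambda t^2\ge4$, the inequality $W(N(x))\le W(x)$ gives

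$$\frac{\|Q(N(x))\|}{\|Q(x)\|}\ge\frac{h\big(t-\frac1{2\Lambda t}\big)}{h(t)}\ge e^{-1+1/(4s)}-e^{-s}\ge e^{-1}+\frac1{4es}-e^{-s}>e^{-1}.\qquad\square$$

### Problem 3: polynomial systems with no selection rule

Define the *range* of a preconditioner by

$$\operatorname{range}(G)=\frac{\max\{g_i(x):\ 1\le i\le n,\ \|x\|\le1\}}{\min\{g_i(x):\ 1\le i\le n,\ \|x\|\le1\}}.$$

A *selection rule* in dimension $n$ is an algorithm that halts on every rational polynomial system having exactly one real root, which is simple, and returns a program that evaluates a preconditioner to any accuracy, in the sense of computable analysis [17]. No bound on running time is imposed.

**Theorem 4.2** *Let $n\ge6$. There is a computable sequence $F_1,F_2,\dots$ of systems of $n$ polynomial equations in $n$ unknowns with rational coefficients, each having exactly one real root, which is simple and lies in the unit ball, such that:*

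*(i) no algorithm decides from $k$ whether $F_k$ has a monotone preconditioner;*

*(ii) for every computable $B:\mathbb N\to\mathbb N$, some $F_k$ has monotone preconditioners, but all of them have range greater than $B(k)$;*

*(iii) every selection rule returns a non-monotone preconditioner for some $F_k$ that has a monotone one.*

We use two published results. The first is that first-order statements about polynomial inequalities over $\mathbb R$ are decidable, and that the connected components of a semialgebraic set are path connected and computable [18]. The second is Novikov's theorem [14], in its form for algebraic hypersurfaces [19, Appendix] (see also [20]):

> For $n\ge6$ there is a computable sequence $p_k\in\mathbb Q[y_1,\dots,y_n]$ such that $0$ is a regular value of $p_k$ and $M_k=\{p_k=0\}$ is compact and connected. Each $M_k$ is either diffeomorphic to $S^{n-1}$ or not simply connected, and no algorithm decides which.

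*Proof* **Construction.** Write $p=\pm p_k$, with the sign chosen so that $\{p\le0\}$ is compact, and let $D=\deg p+1$. Search for rational affine coordinates and a rational $\varepsilon>0$ such that $p(0)<0$, $\nabla p(0)=(1,0,\dots,0)$, and $0$ is a regular value of

$$q_t(y)=p(y)+t\big(\varepsilon\|y\|^{2D}-p(0)\big)\qquad\text{for all }t\in[0,1].$$

These conditions are decidable. They can be met by placing the origin close enough to $M_k$ and then taking $\varepsilon$ small, because all the zero sets lie in $\{p\le0\}$. The hypersurface $\{q_1=0\}$ is diffeomorphic to $M_k$ and contains the origin. Now invert in the unit sphere:

$$f(x)=\|x\|^{2D}\,q_1\big(x/\|x\|^2\big).$$

This is a rational polynomial with $f(0)=\varepsilon$. Its zero set $Z$ is regular and diffeomorphic to $M_k$ minus a point.

The leading form of $f$ is $x_1\|x\|^{2D-2}$. Hence $\tilde f=f/(1+\|x\|^2)^{D-1}$ equals $x_1+O(1)$, its gradient tends to $(1,0,\dots,0)$ at infinity, and its second derivatives are bounded. In particular $x_1$ is bounded on $Z$. Write $x'=(x_2,\dots,x_n)$. By search we find an integer $T\ge1$ such that $f(\cdot,x')$ has exactly one real zero, which is simple, whenever $\|x'\|\ge T$. Define

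$$F_k(x)=\big[f(x),\ x_2-3T,\ \dots,\ x_n-3T\big]^T.$$

This system has exactly one real root $x^*$, and it is simple. The compact set $Y=Z\cap\{\|x'\|\le3nT\}$ contains $x^*$. It is a deformation retract of $Z$, since $Z$ is a graph over $\{\|x'\|\ge T\}$. A rational dilation of the variables places $Y$ in the ball of radius $1/2$, and we keep the same notation afterwards.

**Proof of (i).** If $M_k$ is not simply connected, neither is $Z$, because $\dim Z\ge3$. Then $F_k$ is not straightenable. If $M_k$ is a sphere, then $Z$ is diffeomorphic to $\mathbb R^{n-1}$, and $F_k$ is straightenable by the lemma in the Appendix. By Theorem 3.1,

$$F_k\text{ has a monotone preconditioner}\iff Z\text{ is simply connected}\iff M_k\cong S^{n-1}. \tag{15}$$

**Proof of (ii).** Suppose that $B$ is computable and that every $F_k$ with a monotone preconditioner has one of range at most $B(k)$. We give an algorithm that decides whether $Z$ is simply connected. By (15), this contradicts (i).

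Every point sufficiently close to $Z$ has a unique nearest point in $Z$, with a uniform bound on the distance. Indeed, $\nabla\tilde f$ is bounded away from zero on $Z$ and $\tilde f$ has bounded second derivatives. So if $v,v'\in Z$ are both nearest to $x$, at distance $d$, then $x-v$ is normal to $Z$ and

$$\|v'-v\|^2=2(x-v)\cdot(v'-v)\le Cd\,\|v'-v\|^2 .$$

By search we find a rational $\eta\in(0,1/4]$ such that the nearest point $\pi(x)$ is unique within distance $2\eta$ of $Z$. The map $\pi$ is then continuous there.

Call a finite sequence in $Z$ a *$\delta$-chain* if consecutive points are at distance at most $\delta$. Repetitions are allowed. Let $\mathcal C_\ell$ be the semialgebraic set of $2\eta$-chains with $\ell$ links that start and end at $x^*$. Applying $\pi$ to the polygon of such a chain gives a loop in $Z$. Its homotopy class is constant on each component of $\mathcal C_\ell$.

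Since $Y$ is compact and connected, we can compute $\ell_0$ such that every point of $Y$ is joined to $x^*$ by an $\eta$-chain in $Y$ with $\ell_0$ links. Let $\mathcal S$ be the set of $\eta$-chains in $Y$ from $x^*$ to $x^*$ with $\ell_1=2\ell_0+1$ links. Their loops generate the fundamental group of $Z$. To see this, deform a loop into $Y$, replace it by the projection of a fine inscribed polygon, and join each vertex to $x^*$.

Next compute an integer

$$\kappa\ge\max\Big\{1,\ B(k)\,\frac{\max_{\|x\|\le1}\|F_k(x)\|}{\min_{\|x-x^*\|=\eta}\|F_k(x)\|}\Big\},$$

and put $\ell=\ell_1+\kappa^3+1$. The algorithm carries out the following decidable test.

> Does every chain in $\mathcal S$, extended to $\ell$ links by repeating $x^*$, lie in the component of the constant chain in $\mathcal C_\ell$?

If the answer is yes, then $Z$ is simply connected. Conversely, let $Z$ be simply connected, and take a monotone preconditioner of range at most $B(k)$. Put

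$$r_0=\min_{\|x-x^*\|=\eta}\|Q(x)\|,\qquad r_1=\max_{\|x\|\le1}\|Q(x)\|.$$

Then $r_0\le r_1\le\kappa r_0$. By Lemma 3.2, the set $\{\|Q\|<r_0\}$ is connected and dense in $\{\|Q\|\le r_0\}$. It contains $x^*$ and misses the sphere $\|x-x^*\|=\eta$. So $M(r_0)\le\eta$, and (7) gives $M(r_1)\le\eta\kappa^2$.

For $x\in Z$ with $\|x\|\le1$, the trajectory $\gamma_x$ in (9) stays in $Z$. By (8) its speed is at most $2\eta\kappa^2$, and at time $\log\kappa$ it is within $\eta$ of $x^*$. Divide $[0,\log\kappa]$ into $\kappa^3$ equal intervals, sample $\gamma_x$ at their endpoints, and append $x^*$. This gives a $2\eta$-chain $\rho(x)$ from $x$ to $x^*$ with $\kappa^3+1$ links. It depends continuously on $x$, and $\rho(x^*)$ is constant.

Now let $(v_0,\dots,v_{\ell_1})\in\mathcal S$. For $i=0,\dots,\ell_1-1$ in turn, move $x$ from $v_i$ to $v_{i+1}$ along the projection of the segment between them. Then $\|x-v_i\|\le2\eta$ and $\|x\|\le1$. Form the chain $(v_0,\dots,v_i,x,\dots,x)$ with $\ell_1$ links, and continue it by $\rho(x)$. These chains trace a path in $\mathcal C_\ell$ from the constant chain to the extension of $(v_0,\dots,v_{\ell_1})$. So the answer to the test is yes, and the algorithm is correct.

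**Proof of (iii).** The maximum and minimum of a computable function on the unit ball can be computed from its program [17]. A selection rule therefore yields a computable upper bound $B(k)$ for the range of the preconditioner it returns on $F_k$. Now apply (ii). □

## 5 Conclusions

Whether componentwise preconditioning can make Newton's method globally and monotonically convergent depends only on the regularity of the equations along their zero sets and on the differential topology of those sets. When it can, one also obtains a globally convergent multi-step derivative-free method of any prescribed order, with one LU factorization per iteration. Every residual factor above $1/e$ per step can be guaranteed, and for $n\ge2$ the factor $1/e$ cannot.

The difficulty of selection observed in [5] is intrinsic in a precise sense. For $n\ge6$, no terminating rule finds a monotone preconditioner for all polynomial systems that have one. Selection rules must therefore be aimed at restricted classes, such as that of Corollary 3.3.

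Our preconditioners are built from global information about $F$, so Theorem 3.1 is an existence result. We have not characterized global convergence in which the preconditioned residual may increase. The negative results concern the iteration (2), and do not cover modifications of the Jacobian that come from no preconditioner.

## 6 Appendix

**Lemma** *Let $n\ge6$, and let $Z\subset\mathbb R^n$ be a properly embedded smooth hypersurface diffeomorphic to $\mathbb R^{n-1}$. Suppose that $x_1$ is bounded on $Z$, and that over $\{\|x'\|\ge T\}$ the set $Z$ is the graph of a smooth function $\xi$. Then one diffeomorphism of $\mathbb R^n$ carries $Z$ onto $\{x_1=0\}$ and $\{x_j=3T\}$ onto $\{x_j=0\}$ for $j=2,\dots,n$.*

*Proof* Let $\chi(x')$ be smooth, equal to $0$ for $\|x'\|\le3T/2$ and to $1$ for $\|x'\|\ge2T$. The shear $x_1\mapsto x_1-\chi\xi$ preserves the hyperplanes $\{x_j=3T\}$. So we may assume that $Z$ coincides with $H=\{x_1=0\}$ over $\{\|x'\|\ge2T\}$.

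The closure of $Z$ in $S^n=\mathbb R^n\cup\{\infty\}$ is now a smooth hypersurface homeomorphic to $S^{n-1}$. Let $W$ be the closed side of it that agrees near $\infty$ with the hemisphere $\{x_1\ge0\}\cup\{\infty\}$. By van Kampen's theorem and Alexander duality, $W$ is simply connected and has the homology of a point. Its boundary is simply connected and $n\ge6$, so $W$ is diffeomorphic to a disc [21, §9, Proposition A]. By the disc theorem [22], an orientation-preserving diffeomorphism $h$ of $S^n$ carries $W$ onto the hemisphere. After a rotation of the hemisphere, $h(\infty)=\infty$.

In the chart at $\infty$ given by inversion, the germ of $h$ preserves a half-space and the orientation. It is isotopic to the identity through such germs. Indeed, $h(ty)/t$ joins it to its linear part, and the orientation-preserving linear maps that preserve a half-space form a connected group. Cutting off the vector field that generates this isotopy gives a diffeomorphism $\tilde h$ of $S^n$ that preserves the hemisphere and has the same germ as $h$. Thus $h_0=\tilde h^{-1}\circ h$ is a compactly supported diffeomorphism of $\mathbb R^n$ with $h_0(Z)=H$.

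Choose $T'>3T$ so large that the hyperplanes $\{x_j=T'\}$ miss the support of $h_0$. Let $\vartheta$ be an increasing diffeomorphism of $\mathbb R$ that is the identity on $[-2T,2T]$ and has $\vartheta(3T)=T'$. The map $x\mapsto(x_1,\vartheta(x_2),\dots,\vartheta(x_n))$ preserves $Z$ and carries $\{x_j=3T\}$ onto $\{x_j=T'\}$. Following it by $h_0$ and a translation completes the proof. □
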